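# A sharp convergence condition for a system of nonlinear set valued variational inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a cyclic system of $m\ge2$ variational inclusions in a real Hilbert space, together with a fixed point constraint for a nonexpansive mapping. The operators are Lipschitz and have prescribed monotonicity constants. From these constants we form one number $\Gamma$, an explicit maximum over closed polygons on the two-dimensional sphere.

The hypotheses of Tang, Chang and Salahuddin force the governing operators to be single valued and imply $\Gamma<1$. For single valued operators, we give an algorithm that converges strongly to a common solution whenever one exists and $\Gamma\le1$. This includes the critical value, at which solutions need not be unique. If $\Gamma>1$ and the monotonicity constant of the first operator is smaller in modulus than its Lipschitz constant, then no deterministic method based on evaluations of that operator converges, even weakly, for all uniquely solvable systems in $\ell^2$. For $\Gamma<1$ and without the fixed point constraint, we also obtain existence and linear convergence for one-sidedly monotone operators with bounded closed convex values.

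**AMS Mathematics subject classification:** 49J40; 47H04; 47J25

**Keywords:** System of variational inclusions; Resolvent operators; Strong convergence; Fixed points; Impossibility of convergence; Hilbert spaces

## Introduction

Systems of variational inequalities describe equilibria in which each unknown responds to another. Verma (2001) treated such systems by projection methods. Sufficient conditions for related problems were given by Chang et al. (2007), Agarwal et al. (2011), Petrot and Balooee (2013) and Lee and Salahuddin (2015). Tang et al. (2014) considered three set valued inclusions and a nonexpansive mapping $S$. They proved that a resolvent iteration converges strongly if some solution is fixed by $S$ and each of the three stages satisfies a contraction estimate.

We determine the constants for which this conclusion can be reached by any deterministic method. The answer is $\Gamma\le1$, with $\Gamma$ defined in (4). Theorem 1 gives an algorithm for this whole range. Theorem 2 excludes all deterministic methods outside it, provided $|\mu_1|<L_1$. These two theorems concern single valued operators, which by Remark 1 covers the setting of Tang et al. Theorem 3 treats operators that are really set valued. Our algorithms differ from that of Tang et al., and we do not claim that theirs converges in the larger range.

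Several ideas come from earlier work. The description of operators by gains and angles is that of scaled relative graphs (Ryu et al. 2022), applied to cyclic feedback by Chaffey et al. (2023). For single valued operators, unique solvability when $\Gamma<1$ is close in spirit to the separation theorem of Chaffey et al. (2024). Qu et al. (2026) give a criterion for compositions in terms of gains alone. Both criteria are strict, whereas Theorem 1 includes the critical case. Lemma 4 uses the S-procedure (see Megretski and Treil 1993), and Algorithm 1 combines the steps of Tseng (2000) and Halpern (1967). Theorem 2 uses a fixed point free map of the type found by Kakutani (1943) and a resisting oracle in the sense of Nemirovski and Yudin (1983). The condition in Definition 1 is, up to sign, the relaxed one-sided Lipschitz condition (Donchev and Farkhi 1998). Under it, Beyn and Rieger (2013) and Rieger and Weth (2015) solved a single inclusion iteratively. The Hilbert space result of the latter assumes $L<2\mu$ and a compactness type continuity condition.

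Let $H$ be a real Hilbert space. Let $CB(H)$ be the family of its nonempty bounded closed convex subsets, with Hausdorff metric $\mathcal H$. We write $P_K$ for the projection onto a closed convex set $K$, $N_K$ for its normal cone, and $F(S)$ for the fixed point set of $S$.

**Definition 1.** A mapping $T:H\to CB(H)$ is *of type* $(\mu,L)$ if, for all $x,y\in H$,

(i) $\mathcal H(Tx,Ty)\le L\|x-y\|$;

(ii) for every $t\in Tx$ there is $t'\in Ty$ with $\langle t-t',x-y\rangle\ge\mu\|x-y\|^2$.

For single valued $T$ and $\mu>0$, this is Lipschitz continuity and strong monotonicity. The sum of such a mapping and a fixed member of $CB(H)$ is a set valued example.

Fix $m\ge2$, read indices modulo $m$, and fix constants
$$r_i>0,\qquad 0<\lambda_i\le\gamma_i,\qquad L_i>0,\qquad |\mu_i|\le L_i .$$
Throughout, $g_i:H\to H$ is of type $(\lambda_i,\gamma_i)$, $T_i:H\to CB(H)$ is of type $(\mu_i,L_i)$, $M_i$ is maximal monotone, and $S:H\to H$ is nonexpansive. The problem is to find $x_1,\dots,x_m\in H$ and $t_i\in T_i(x_{i+1})$ such that
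$$0\in r_it_i+g_i(x_i)-g_i(x_{i+1})+r_iM_i(g_i(x_i)),\qquad i=1,\dots,m. \tag{1}$$
With $J_i=(I+r_iM_i)^{-1}$, this is equivalent to
$$g_i(x_i)=J_i\big(g_i(x_{i+1})-r_it_i\big),\qquad i=1,\dots,m. \tag{2}$$
A *common solution* is a solution with $x_1\in F(S)$.

We use the following standard facts (Bauschke and Combettes 2017). Resolvents are firmly nonexpansive. Each $g_i$ is a bijection with a $1/\lambda_i$-Lipschitz inverse. The sum of a maximal monotone operator and an everywhere defined monotone Lipschitz mapping is maximal monotone. A maximal monotone operator has a closed convex zero set and a sequentially weak–strong closed graph. This last fact applies to $I-S$.

**Lemma 1** (Saejung and Yotkaew 2012). *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup b_{n_k}\le0$ for every subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

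For $d\in H$ put
$$C_{\mu,L}(d)=\{b\in H:\ \|b\|\le L\|d\|,\ \langle b,d\rangle\ge\mu\|d\|^2\}.$$

**Lemma 2.** *Let $L>0$, $|\mu|\le L$ and $\beta=\arccos(\mu/L)$. If $e,f$ are unit vectors at angle $\theta$, then*
$$\max_{b\in C_{\mu,L}(e)}\langle f,b\rangle=\inf_{s\ge0}\big(L\|f+se\|-\mu s\big)=L\cos\max\{\theta-\beta,0\}.$$

*Proof.* Writing $\langle f,b\rangle=\langle f+se,b\rangle-s\langle e,b\rangle$ shows that the maximum is at most the infimum.

If $\theta\le\beta$, take $b=Lf$ and $s=0$. If $\theta>\beta$, take $b$ of length $L$ at angle $\beta$ from $e$ and at angle $\theta-\beta$ from $f$. (In dimension one take $b=\mu e$.) For $\beta>0$, the choice $s=\sin(\theta-\beta)/\sin\beta$ gives $\|f+se\|=\sin\theta/\sin\beta$ and $L\|f+se\|-\mu s=L\cos(\theta-\beta)$. For $\beta=0$, let $s\to\infty$. ∎

Put $\delta_i=\arccos(\lambda_i/\gamma_i)$, $\beta_i=\arccos(\mu_i/L_i)$ and
$$\chi_i(\theta)=\gamma_i\cos\max\{\theta-\delta_i,0\}-r_iL_i\cos\min\{\theta+\beta_i,\pi\}.$$
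By Lemma 2, for unit vectors $e,f$,
$$\chi_i(\angle(f,e))=\max\{\langle f,a-r_ib\rangle:\ a\in C_{\lambda_i,\gamma_i}(e),\ b\in C_{\mu_i,L_i}(e)\}. \tag{3}$$

**Definition 2.** With $\chi_i^+=\max\{\chi_i,0\}$, let
$$\Gamma=\max\ \prod_{i=1}^m\frac{\langle e_i,f_i\rangle}{\lambda_i}\,\chi_i^+\big(\angle(f_i,e_{i+1})\big), \tag{4}$$
where the maximum is over unit vectors $e_i,f_i\in\mathbb R^3$ with $\langle e_i,f_i\rangle\ge\lambda_i/\gamma_i$. Also let $\Lambda=\prod_i(\gamma_i+r_iL_i)/\lambda_i$, so that $\Lambda>1$.

Unit vectors in any other Hilbert space give no larger product. Indeed, list them as $e_1,f_1,\dots,e_m,f_m$. Since three vectors span at most three dimensions, they can be copied one at a time into $\mathbb R^3$, preserving the angle of each with its predecessor and with $e_1$.

**Definition 3.** A *deterministic method* is given $H$, the constants, $S$, all $g_i$ and $M_i$, and $T_2,\dots,T_m$. At each step it evaluates $T_1$ at one point and then outputs an approximation of $x_1$. The point and the output are arbitrary functions of the information obtained so far.

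A method that uses several evaluations per iteration is included by repeating outputs.

## Main results

We first locate the earlier theorem in this setting.

**Remark 1.** Tang et al. (2014) work with (2) for $m=3$, $M_i=\partial\phi$ and
$$T_i(x)=\{N_i(u,v):u\in A_i(x),\ v\in B_i(x)\}.$$
Let $\mu_i$ be the strong monotonicity constant of $N_i$ minus its relaxed monotonicity constant. Let $L_i=\rho_i\operatorname{Lip}A_i+\eta_i\operatorname{Lip}B_i$, where $\rho_i,\eta_i$ are the Lipschitz constants of $N_i$. Their hypotheses make $T_i$ $L_i$-Lipschitz and give the inequality in Definition 1(ii) for *all* $t,t'$.

Such a mapping is single valued (compare Liu and Li 2001). To see this, let $t_1,t_2\in T_ix$ and $y=x+s(t_1-t_2)$ with $s>0$. Choose $t'\in T_iy$ with $t'\to t_2$ as $s\to0$. Then $\langle t'-t_1,t_1-t_2\rangle\ge\mu_is\|t_1-t_2\|^2$, and in the limit $t_1=t_2$.

Put $h_i=(1-2\lambda_i+\gamma_i^2)^{1/2}$ and $\Phi_i=(1-2r_i\mu_i+r_i^2L_i^2)^{1/2}$. Their conditions imply $\Phi_i+h_i<1-h_i$ for every $i$. In (3) we have $\|a-r_ib\|\le\|a-e\|+\|e-r_ib\|\le h_i+\Phi_i$. Also $\lambda_i\ge1-h_i$. Hence
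$$\Gamma\le\prod_i\frac{\Phi_i+h_i}{1-h_i}<1 .$$

Finally, convergence of the unknowns gives convergent selections from $A_i$ and $B_i$. The elements $u,u'$ of least norm of $A,A'\in CB(H)$ satisfy $\|u-u'\|^2\le\mathcal H(A,A')(\|u\|+\|u'\|)$, by adding the two projection inequalities. So these selections may be used.

A *sweep from* $x_1$ is the following computation. Set $x_{m+1}=x_1$. For $i=m,\dots,1$, choose $t_i\in T_i(x_{i+1})$ and put
$$w_i=g_i(x_{i+1})-r_it_i,\qquad\text{and, if }i\ge2,\quad x_i=g_i^{-1}(J_iw_i). \tag{5}$$
The sweep solves (1) exactly when $g_1(x_1)=J_1w_1$. If the $T_i$ are single valued, we write $w_1=\Omega(x_1)$.

Call a pair $(d,\omega)$ in a real Hilbert space *admissible* if there are vectors $d_i,a_i,b_i,c_i$, with $\omega_i=a_i-r_ib_i$, $d_{m+1}=d_1=d$ and $\omega_1=\omega$, such that
$$\begin{aligned}
&a_i\in C_{\lambda_i,\gamma_i}(d_{i+1}),\quad b_i\in C_{\mu_i,L_i}(d_{i+1})&&(1\le i\le m),\\
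&c_i\in C_{\lambda_i,\gamma_i}(d_i),\quad \|c_i\|^2\le\langle c_i,\omega_i\rangle&&(2\le i\le m).
\end{aligned}\tag{6}$$
Subtracting two sweeps and using firm nonexpansiveness shows that $(x-x',\Omega x-\Omega x')$ is admissible.

**Lemma 3.** *If $(d,\omega)$ is admissible, then $\|\omega\|\le\lambda_1\Lambda\|d\|$, and*
$$\langle c,\omega\rangle\le\Gamma\|c\|^2\qquad\text{for all }c\in C_{\lambda_1,\gamma_1}(d).$$

*Proof.* By (6),
$$\|\omega_i\|\le(\gamma_i+r_iL_i)\|d_{i+1}\|\quad(i\ge1),\qquad \lambda_i\|d_i\|\le\|c_i\|\le\|\omega_i\|\quad(i\ge2). \tag{7}$$
This gives the first bound. It also shows that $\omega=0$ if some $d_i$ vanishes.

Assume therefore that all $d_i\ne0$. Put $c_1=c$, $e_i=d_i/\|d_i\|$ and $f_i=c_i/\|c_i\|$. For every $i$, (3) and (6) give
$$\langle e_i,f_i\rangle\ge\frac{\lambda_i}{\gamma_i},\qquad \|d_i\|\le\frac{\langle e_i,f_i\rangle}{\lambda_i}\|c_i\|,\qquad \langle f_i,\omega_i\rangle\le\chi_i^+(\angle(f_i,e_{i+1}))\|d_{i+1}\|.$$
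For $i\ge2$ we also have $\|c_i\|\le\langle f_i,\omega_i\rangle$. Following these inequalities around the cycle yields $\langle f_1,\omega\rangle\le\Gamma\|c\|$. ∎

Thus for $\Gamma\le1$ the system is a monotone inclusion in the variable $c=g_1(x_1)$. However, $S$ acts on $x_1$, and $g_1$ is nonlinear. The next lemma obtains monotonicity in both variables together.

For constants $\sigma,\tau$, define $\mathbf B:H\times H\to H\times H$ by
$$\mathbf B(c,x)=\Big(c-\Omega(\tilde x)-2\tau\,(g_1(x)-c),\ \ \sigma\,(g_1(x)-c)\Big), \tag{8}$$
where $\tilde x=x$ if $\lambda_1<\gamma_1$, and $\tilde x=g_1^{-1}(c)$ if $\lambda_1=\gamma_1$.

**Lemma 4.** *Let $\Gamma\le1$ and let the $T_i$ be single valued. There are $\sigma>0$, $\tau\ge0$ and $L_{\mathbf B}>0$, depending only on the constants, such that $\mathbf B$ is monotone and $L_{\mathbf B}$-Lipschitz.*

*Proof.* The Lipschitz bound follows from Lemma 3. Consider two points of $H\times H$. Denote their difference by $(c,d)$, the increment of $g_1(x)$ by $a\in C_{\lambda_1,\gamma_1}(d)$, and that of $\Omega(\tilde x)$ by $\omega$. We must show
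$$\|c\|^2-\langle c,\omega\rangle+\langle\sigma d-2\tau c,\,a-c\rangle\ge0. \tag{9}$$

If $\lambda_1=\gamma_1$, then $a=\lambda_1d$, and $\langle c,\omega\rangle\le\|c\|^2$ by Lemma 3. Take $\sigma=\lambda_1$ and $\tau=1/2$. The last term in (9) is then $\|\lambda_1d-c\|^2$.

Let $\lambda_1<\gamma_1$. Consider all triples
$$(u_0,u_1,u_2)=\big(\|c\|^2-\langle c,\omega\rangle,\ \ \langle c,d\rangle-\lambda_1\|d\|^2,\ \ \gamma_1^2\|d\|^2-\|c\|^2\big),$$
where $(d,\omega)$ is admissible in some real Hilbert space and $c$ is any vector of that space. The conditions (6) are preserved by scaling and by orthogonal direct sums, so the triples form a convex cone. By Lemma 3, this cone misses the open cone $\{u_0<0,\ u_1>0,\ u_2>0\}$. Separation gives $\tau_0,\sigma,\tau\ge0$, not all zero, such that $\tau_0u_0\ge\sigma u_1+\tau u_2$ for all triples.

The pair $(d,0)$ is always admissible: take $d_i=c_i=0$ for $2\le i\le m$. With $d\neq0$ and $c=(\lambda_1+\gamma_1)d/2$ we get $u_1,u_2>0$. Hence $\tau_0>0$, and we normalize $\tau_0=1$. So for every admissible pair and every $c$,
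$$\|c\|^2-\langle c,\omega\rangle\ge\Theta(c):=\sigma\big(\langle c,d\rangle-\lambda_1\|d\|^2\big)+\tau\big(\gamma_1^2\|d\|^2-\|c\|^2\big). \tag{10}$$

We may assume $\sigma>0$. Indeed, if $\sigma=0$, then $c=0$ in (10) gives $\tau=0$, and $c=\omega/2$ shows that every admissible pair has $\omega=0$. In that case (10) also holds with $(\sigma,\tau)=(4\lambda_1,0)$.

Finally, $\Theta(a)\ge0$, and therefore
$$\langle\sigma d-2\tau c,a-c\rangle=\Theta(a)-\Theta(c)+\tau\|a-c\|^2\ge-\Theta(c).$$
Together with (10), this proves (9). ∎

Put $\mathbf M(c,x)=r_1M_1(c)\times\{0\}$ and $\mathbf S(c,x)=(c,Sx)$.

**Algorithm 1.** Take $\sigma,\tau$ from Lemma 4, $0<s<1/L_{\mathbf B}$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. From any $p_0\in H\times H$, compute
$$\begin{cases}
\bar p_n=(I+s\mathbf M)^{-1}(p_n-s\mathbf Bp_n),\\
\hat p_n=\bar p_n-s(\mathbf B\bar p_n-\mathbf Bp_n),\\
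p_{n+1}=\alpha_np_0+\tfrac12(1-\alpha_n)(\hat p_n+\mathbf S\hat p_n).
\end{cases}$$
Write $p_n=(c_n,x_{n,1})$, and let $x_{n,i},t_{n,i}$ be given by the sweep from $x_{n,1}$.

**Theorem 1.** *Let the $T_i$ be single valued, let $\Gamma\le1$, and suppose that a common solution exists. Then*
$$Z=\{(g_1(x_1),x_1):\ (x_1,\dots,x_m)\text{ is a common solution}\}$$
*is closed and convex, and $p_n\to P_Zp_0$ strongly. Consequently the sequences $x_{n,i},t_{n,i}$ converge strongly to a common solution.*

*Proof.* Since $\sigma>0$, a point $(c,x)$ is a zero of $\mathbf M+\mathbf B$ exactly when $c=g_1(x)=J_1\Omega(x)$. Hence $Z=(\mathbf M+\mathbf B)^{-1}(0)\cap F(\mathbf S)$. This set is closed and convex, because $\mathbf M+\mathbf B$ is maximal monotone and $\mathbf S$ is nonexpansive. Put $p^*=P_Zp_0$ and $a_n=\|p_n-p^*\|^2$.

By construction,
$$s^{-1}(p_n-\hat p_n)\in(\mathbf M+\mathbf B)\bar p_n. \tag{11}$$
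Thus $\langle p_n-\hat p_n,\bar p_n-p^*\rangle\ge0$, and
$$\begin{aligned}\|\hat p_n-p^*\|^2&=a_n-\|p_n-\bar p_n\|^2+\|\hat p_n-\bar p_n\|^2-2\langle p_n-\hat p_n,\bar p_n-p^*\rangle\\&\le a_n-(1-s^2L_{\mathbf B}^2)\|p_n-\bar p_n\|^2.\end{aligned}$$
For $v_n=(\hat p_n+\mathbf S\hat p_n)/2$, the parallelogram law now gives $\|v_n-p^*\|^2\le a_n-\epsilon_n$, where
$$\epsilon_n=(1-s^2L_{\mathbf B}^2)\|p_n-\bar p_n\|^2+\tfrac14\|\hat p_n-\mathbf S\hat p_n\|^2 .$$
By induction $a_n\le a_0$. Moreover,
$$a_{n+1}\le a_n-\epsilon_n+\alpha_na_0,\qquad a_{n+1}\le(1-\alpha_n)a_n+2\alpha_n\langle p_0-p^*,p_{n+1}-p^*\rangle. \tag{12}$$

Take a subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. The first inequality in (12) gives $\epsilon_{n_k}\to0$. Hence $p_n-\bar p_n$, $p_n-\hat p_n$, $\hat p_n-\mathbf S\hat p_n$ and $p_{n+1}-p_n$ tend to zero along it. By (11) and the closedness of the graphs of $\mathbf M+\mathbf B$ and $I-\mathbf S$, every weak cluster point of $(p_{n_k+1})$ lies in $Z$. Therefore
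$$\limsup_k\langle p_0-p^*,p_{n_k+1}-p^*\rangle\le0 .$$
Lemma 1 and (12) give $p_n\to p^*$. The other sequences converge because the sweep is continuous. ∎

**Remark 2.** At $\Gamma=1$ the mapping $S$ can select among many solutions. Take $H=\mathbb C$, $m=3$, $g_i=I$, $M_i=0$, $T_ix=e^{\mathrm i\pi/6}x$ and $r_i=\sqrt3$. Then $\Gamma=1$ (see Corollary 1), and $I-r_iT_i$ is a rotation of order three. So every $x_1$ gives a solution. If a nonzero constant is added to $T_1$, there is no solution, so existence must be assumed in Theorem 1.

We turn to the converse. Let $X=\ell^2$, with closed unit ball $D$ and an orthonormal basis $(\mathbf u_k)$.

**Lemma 5.** *Consider a deterministic procedure that, at step $n$, evaluates an unknown function at a point $\zeta_n\in X$ and then outputs $\xi_n\in X$. There is a $1$-Lipschitz function $\psi:X\to[0,1]$ with exactly one zero $\xi^*$, which lies in $D$, such that the outputs for $\psi$ do not converge weakly to $\xi^*$.*

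*Proof.* Let $B_\pm$ be the closed balls of radius $1/4$ centred at $\pm\mathbf u_1/2$. The *children* of a ball $B(z,\rho)$ are the balls $B(z+\rho\mathbf u_k/4,\rho/8)$, $k\ge1$. They are pairwise disjoint and lie in $B(z,3\rho/8)$. Attach to $B(z,\rho)$ the function
$$\xi\mapsto\min\{\rho/2,\ \max\{\rho-\|\xi-z\|,0\}\}.$$

We shall mark some descendants of $B_\pm$, beginning with $B_\pm$ themselves. The *current function* is $1/7$ minus the sum of the functions attached to the marked balls. Each summand is $1$-Lipschitz and is locally constant off a closed annulus. These annuli are pairwise disjoint, so the current function is $1$-Lipschitz.

Keep two pointers, initially $V_+=B_+$ and $V_-=B_-$. At step $n$, answer with the current function. Then mark one new ball that contains none of $\zeta_1,\dots,\zeta_n$, as follows.

- If $\langle\xi_n,\mathbf u_1\rangle\ge0$, mark a child of $V_-$ and move $V_-$ to it.
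- Otherwise, mark a child of $V_+$, move $V_+$ to it, and reset $V_-$ to $B_-$.

A suitable child exists, since only finitely many are excluded.

Let $\psi$ be the pointwise limit of the current functions. It is $1$-Lipschitz and agrees with every answer given. The marked balls containing a point form a chain, and the heights along an infinite chain sum to $\sum_{j\ge1}8^{-j}=1/7$. Hence $0\le\psi\le1/7$, and the zeros of $\psi$ are exactly the points determined by infinite chains of marked balls.

If the second alternative occurs infinitely often, there is exactly one infinite chain, and it lies in $B_+$. Then $\langle\xi^*,\mathbf u_1\rangle\ge1/4$, while $\langle\xi_n,\mathbf u_1\rangle<0$ infinitely often. Otherwise there is again exactly one infinite chain, and it lies in $B_-$. Then $\langle\xi^*,\mathbf u_1\rangle\le-1/4$, while $\langle\xi_n,\mathbf u_1\rangle\ge0$ eventually. ∎

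**Theorem 2.** *Let $\Gamma>1$ and $|\mu_1|<L_1$. For every deterministic method there is a system (1) in $\ell^2$, with single valued $T_i$, $S=I$ and $M_1=\dots=M_m=N_K$ for a bounded closed convex set $K$, such that:*

*(i) the system has exactly one solution;*

*(ii) the outputs of the method do not converge weakly to its component $x_1$.*

*There is also a system of this form with no solution.*

*Proof.* **Step 1: a linear loop of gain one.** Let $e\in\mathbb R^3$ be a unit vector and $b\in C_{\mu,L}(e)$. Then $b$ is the image of $e$ under a matrix of type $(\mu,L)$, namely $\|b\|$ times the rotation taking $e$ to $b/\|b\|$ about an axis orthogonal to both. For $b=0$ use the zero matrix.

Take maximizers $e_i,f_i$ in (4). By (3), there are matrices $G_i,E_i$ of type $(\lambda_i,\gamma_i)$ and $U_i$ of type $(\mu_i,L_i)$ with
$$\langle f_i,(G_i-r_iU_i)e_{i+1}\rangle=\chi_i(\angle(f_i,e_{i+1})),\qquad E_ie_i=\frac{\lambda_i}{\langle e_i,f_i\rangle}f_i .$$
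The numbers
$$k_i=\langle f_i,(G_i-r_iU_i)E_{i+1}^{-1}f_{i+1}\rangle$$
then have product $\Gamma$.

Put $\nu_i=(\lambda_i+\gamma_i)/2$ and $\nu_i'=(\mu_i+L_i)/2$. Move $G_i,E_i$ slightly towards $\nu_iI$, and $U_1$ slightly towards $\nu_1'I$, keeping $\prod k_i>1$. For some $\delta>0$, the matrix $U_1$ is now of type $(\mu_1+\delta,L_1-\delta)$. Likewise $G_i,E_i$ are of type $(\lambda_i+\delta,\gamma_i-\delta)$ whenever $\lambda_i<\gamma_i$. If $\lambda_i=\gamma_i$, then $G_i=E_i=\nu_iI$.

Next move $f_1$ along the unit sphere towards a vector for which $k_1=0$, and stop when $\prod k_i=1$. Put $\pi_i=k_ik_{i+1}\cdots k_m\ne0$. Then $\pi_1=1$.

**Step 2: the mappings $g_i$ and the set $K$.** Let $H=\mathbb R^m\oplus X^3$, which is isometric to $\ell^2$. Write its points as $x=(x^0,x')$, and let $(\mathbf e_i)$ be the standard basis of $\mathbb R^m$. Matrices of order three act on $X^3=\mathbb R^3\otimes X$ without changing type.

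Put $\rho_0=\max_i|\pi_i|\,\|E_i^{-1}f_i\|$. Given $\varepsilon>0$, choose a $C^1$ function $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\rho_0]$, vanishes on some $[\rho_1,\infty)$, and satisfies $|t\eta'(t)|\le\varepsilon$. A slowly varying function of $\log t$ will do. Let $z_i=(\rho\mathbf e_i/\nu_i,0)$, with $\rho$ so large that $\|z_i-z_{i+1}\|>2\rho_1$. Define
$$g_i(x)=\nu_ix+\eta(\|x-z_i\|)\big(0,(E_i-\nu_iI)x'\big)+\eta(\|x-z_{i+1}\|)\big(0,(G_i-\nu_iI)x'\big).$$

At each point at most one cutoff is active, and $\|x'\|\le\|x-z_j\|$ for every $j$. So the derivative of $g_i$ is a convex combination of $\nu_iI$, $\nu_iI\oplus E_i$ and $\nu_iI\oplus G_i$, plus an operator of norm at most $2\gamma_i\varepsilon$. The extra operator is zero if $\lambda_i=\gamma_i$. For small $\varepsilon$, therefore, $g_i$ is of type $(\lambda_i,\gamma_i)$.

Put
$$K_i=\{(\rho\mathbf e_i,f_i\otimes\xi):\xi\in\pi_iD\},\qquad K=\operatorname{conv}(K_1\cup\dots\cup K_m).$$
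The set $K$ is weakly compact and convex. For $\xi\in\pi_iD$, let $y_i(\xi)=z_i+(0,E_i^{-1}f_i\otimes\xi)$. Then
$$g_i(y_i(\xi))=(\rho\mathbf e_i,f_i\otimes\xi),\qquad g_{i-1}(y_i(\xi))'=G_{i-1}E_i^{-1}f_i\otimes\xi. \tag{13}$$
Choose bounded linear maps $Q_i:H\to X$ with $Q_iy_i(\pi_i\xi)=\xi$ for $\xi\in D$.

**Step 3: the operators $T_i$.** The map $W(\xi)=(1-\|\xi\|,\xi^{(1)},\xi^{(2)},\dots)$ sends $D$ into $D$, is $\sqrt2$-Lipschitz, and has no fixed point. For a $1$-Lipschitz function $\psi:X\to[0,1]$, put
$$\Psi(\xi)=\psi(P_D\xi)\,\big(W(P_D\xi)-P_D\xi\big).$$
Then $\|\Psi\|\le2$ and $\Psi$ is $5$-Lipschitz. Define
$$T_i(x)=(\nu_i'x^0,U_ix')-\frac R{r_i}(\mathbf e_i,0)\qquad(i\ge2),$$
$$T_1(x)=(\nu_1'x^0,U_1x')-\frac R{r_1}(\mathbf e_1,0)-\frac{\varepsilon'}{r_1}\big(0,f_1\otimes\Psi(Q_2x)\big).$$
For a small $\varepsilon'\in(0,1]$ independent of $\psi$ and $R$, every $T_i$ is of type $(\mu_i,L_i)$.

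**Step 4: the solutions.** Any solution has $x_{i+1}\in g_{i+1}^{-1}(K)$, which is a bounded set. For such points,
$$w_i=g_i(x_{i+1})-r_iT_i(x_{i+1})$$
is within a distance $Y$ of $R(\mathbf e_i,0)$, where $Y$ is independent of $R$ and $\psi$.

Write $c=P_Kw_i=(1-\theta)c^1+\theta c^2$, with $c^1\in K_i$ and $c^2\in\operatorname{conv}\bigcup_{j\ne i}K_j$. The projection inequality gives
$$0\ge\langle w_i-c,c^1-c\rangle\ge\theta\Big(R\rho-\big(Y+\sup_{z\in K}\|z\|\big)\operatorname{diam}K\Big).$$
Fix $R$ so large that the bracket is positive. Then $\theta=0$, so $P_Kw_i=P_{K_i}w_i$.

By (13), the solutions of (2) are therefore exactly the tuples $x_i=y_i(\xi_i)$, $\xi_i\in\pi_iD$, for which
$$\xi_i=P_{\pi_iD}(k_i\xi_{i+1})\quad(2\le i\le m),\qquad \xi_1=P_D\big(k_1\xi_2+\varepsilon'\Psi(Q_2x_2)\big).$$
The first equations give $\xi_i=\pi_i\xi_1$. The last becomes
$$\xi_1=P_D\big(\xi_1+\varepsilon'\psi(\xi_1)(W\xi_1-\xi_1)\big).$$
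The argument of $P_D$ lies in $D$, and $W\xi_1\ne\xi_1$. So this equation holds exactly when $\psi(\xi_1)=0$.

Thus solutions correspond bijectively to zeros of $\psi$ in $D$, and $Q_1x_1$ is the corresponding zero. For $\psi\equiv1$ there is no solution.

Only $T_1$ depends on $\psi$, and $T_1(x)$ is determined by the single value $\psi(P_DQ_2x)$. A deterministic method, with $Q_1$ applied to its outputs, is therefore a procedure as in Lemma 5. That lemma supplies a $\psi$ for which (i) and (ii) hold. ∎

**Remark 3.** In Theorem 2 one may replace $N_K$ by $\partial\phi$ for the finite convex function $\phi=\kappa(d_K+d_K^2)$, where $d_K$ is the distance to $K$ and $\kappa$ is large.

Indeed, for a solution of either system put $\Delta=\max_id_K(g_i(x_i))$. Then $\|w_i-g_i(x_i)\|\le C(1+\Delta)$, with $C$ independent of $\kappa$ and $\psi$. At distance $\Delta>0$ from $K$, the gradient of $\phi$ has norm $\kappa(1+2\Delta)$. So $\Delta=0$ once $\kappa\min_i r_i>C$. On $K$ we have $\partial\phi=N_K\cap B(0,\kappa)$. Hence the two systems have the same solutions.

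We now allow set valued $T_i$. The two conditions of Definition 1 may be met by different points of $Ty$. Convexity provides one point that meets both.

**Lemma 6.** *Let $T:H\to CB(H)$ be of type $(\mu,L)$, with $L>0$ and $|\mu|\le L$. Then $Tx\subset Ty+C_{\mu,L}(x-y)$ for all $x,y\in H$.*

*Proof.* Let $d=x-y\ne0$ and $e=d/\|d\|$. Fix a unit vector $f$ and put $h(z)=\sup_{t\in Tz}\langle f,t\rangle$. By Definition 1, $h$ is $L$-Lipschitz and $h(z+sf)\ge h(z)+\mu s$ for $s\ge0$. Hence
$$h(x)\le h(x+s\|d\|f)-\mu s\|d\|\le h(y)+\|d\|\big(L\|e+sf\|-\mu s\big).$$
Take the infimum over $s\ge0$. The value in Lemma 2 is symmetric in $e$ and $f$, so
$$h(x)\le h(y)+\max_{b\in C_{\mu,L}(d)}\langle f,b\rangle .$$
Since $f$ is arbitrary and $Ty+C_{\mu,L}(d)$ is weakly compact and convex, the inclusion follows. ∎

**Algorithm 2.** Let $\Gamma<1$ and $\alpha=(1-\Gamma)/(1-2\Gamma+\Lambda^2)\in(0,1)$. Start from any $c_0\in H$. At step $n$, perform a sweep from $x_{n,1}=g_1^{-1}(c_n)$. For $n\ge1$ make the selections, as in the method of Nadler (1969), with reference to the previous ones, requiring
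$$t_{n,i}-t_{n-1,i}\in C_{\mu_i,L_i}(x_{n,i+1}-x_{n-1,i+1}). \tag{14}$$
Then put
$$c_{n+1}=(I+\alpha r_1M_1)^{-1}\big((1-\alpha)c_n+\alpha w_{n,1}\big).$$
Lemma 6 shows that (14) can always be satisfied.

**Theorem 3.** *Let $T_i:H\to CB(H)$ be of type $(\mu_i,L_i)$, and let $\Gamma<1$. Then (1) has a solution. The sequences $x_{n,i},t_{n,i}$ of Algorithm 2 converge strongly to a solution, with error $O(q^n)$, where*
$$q^2=1-\frac{(1-\Gamma)^2}{1-2\Gamma+\Lambda^2}<1 .$$
*If the $T_i$ are single valued, the solution is unique.*

*Proof.* Put $c=c_n-c_{n-1}$, $d=x_{n,1}-x_{n-1,1}$ and $\omega=w_{n,1}-w_{n-1,1}$. By (14), the pair $(d,\omega)$ is admissible, and $c\in C_{\lambda_1,\gamma_1}(d)$. Lemma 3 gives $\langle c,\omega\rangle\le\Gamma\|c\|^2$ and $\|\omega\|\le\Lambda\|c\|$. Therefore
$$\|c_{n+1}-c_n\|^2\le\big((1-\alpha)^2+2\alpha(1-\alpha)\Gamma+\alpha^2\Lambda^2\big)\|c\|^2=q^2\|c\|^2 .$$

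By (7) and (14), the increments of all $x_{n,i},t_{n,i},w_{n,i}$ are $O(q^n)$. Hence these sequences converge at that rate, to limits $x_i,t_i,w_i$. The $T_i$ are Lipschitz with closed values, so $t_i\in T_i(x_{i+1})$ and the limits form a sweep. The limit of the recursion for $c_n$ is $w_1-g_1(x_1)\in r_1M_1(g_1(x_1))$. Thus (2) holds.

In the single valued case, let $c$ and $\omega$ be the differences of $g_1(x_1)$ and $w_1$ between two solutions. Then $\|c\|^2\le\langle c,\omega\rangle\le\Gamma\|c\|^2$, so the solutions coincide. ∎

The fixed point constraint cannot be added to Theorem 3, however small $\Gamma$ is.

**Proposition 1.** *Let $|\mu_i|<L_i$ for all $i$. For every deterministic method there is a system in $\ell^2$, with $T_1$ set valued and $S$ a projection, that has exactly one common solution and for which the outputs do not converge weakly to its component $x_1$.*

*Proof.* Take $H=\mathbb R\oplus X$, $M_i=0$, $g_i=\lambda_iI$ and $S=P_{\{0\}\times D}$. Choose $\nu_i\in(\mu_i,L_i)$ with $r_i\nu_i\ne\lambda_i$, and let $T_i=\nu_iI$ for $i\ge2$. The equations with $i\ge2$ give $x_2=kx_1$, where $k=\prod_{i\ge2}(1-r_i\nu_i/\lambda_i)\ne0$.

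For a $1$-Lipschitz function $\psi$, put
$$T_1(x^0,\xi)=\nu_1(x^0,\xi)+\{\varepsilon\psi(\xi/k)\}\times RD .$$
This mapping is of type $(\mu_1,L_1)$ for small $\varepsilon>0$. If $r_1R\ge|\lambda_1-k(\lambda_1-r_1\nu_1)|$, then a point $x_1=(0,\xi)\in F(S)$ satisfies the first inclusion exactly when $\psi(\xi)=0$. Now apply Lemma 5. ∎

For set valued operators without the fixed point constraint, the critical case $\Gamma=1$ is not decided here.

We finish by evaluating the condition for three inclusions with equal constants.

**Corollary 1.** *Let $m=3$, $\lambda_i=\gamma_i=1$, $r_i=r$ and $(\mu_i,L_i)=(\mu,L)$ with $0<\mu<L$. Put*
$$r^*=\begin{cases}2\mu/L^2,&\mu\le\frac{\sqrt3}{2}L,\\[4pt] \dfrac{3}{\mu+\sqrt{3(L^2-\mu^2)}},&\mu\ge\frac{\sqrt3}{2}L.\end{cases}$$
*A deterministic method that converges strongly to a common solution, for all single valued systems in $\ell^2$ that have one, exists if and only if $r\le r^*$.*

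*Proof.* By Theorems 1 and 2, it suffices to show that $\Gamma\le1$ exactly when $r\le r^*$. Here $e_i=f_i$ in (4). Put $t=rL$ and $\beta=\arccos(\mu/L)$, and write $1-te^{-\mathrm i\beta}=\kappa e^{\mathrm i\theta^*}$ with $\kappa>0$. The angle $\theta^*$ lies in $(0,\pi-\beta)$ and increases with $t$.

We have $\chi(\theta)=\kappa\cos(\theta-\theta^*)$ on $[0,\pi-\beta]$, and $\chi$ decreases on $[\theta^*,\pi]$. The pairwise angles of three unit vectors sum to at most $2\pi$, and three equal angles of any size up to $2\pi/3$ can occur. Replace each angle by its minimum with $\theta^*$. Since $\chi^+$ is nondecreasing and log-concave on $[0,\theta^*]$, we obtain
$$\Gamma^{1/3}=\chi\big(\min\{\theta^*,2\pi/3\}\big).$$

If $t\le2\cos\beta$, then $\kappa\le1$, so $\Gamma\le1$. At $t=2\cos\beta$ we have $\kappa=1$ and $\theta^*=\pi-2\beta$. Now let $t>2\cos\beta$.

- If $\beta\ge\pi/6$, then $\Gamma^{1/3}\ge\chi(\pi-2\beta)=t\cos\beta-\cos2\beta>1$.
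- If $\beta<\pi/6$, then $\theta^*>2\pi/3$, and $\Gamma^{1/3}=t\cos(\pi/3-\beta)-1/2$.

In the second case, $\Gamma\le1$ exactly when $t\le3/(2\cos(\pi/3-\beta))$. This bound is at least $2\cos\beta$, and it equals $Lr^*$. ∎

In this case the conditions of Tang et al. require $r<2\mu/L^2$. With unequal constants the gap to contraction arguments can be arbitrarily large. Take $m=2$, $\lambda_i=\gamma_i=1$, $\mu_i=L_i$, $r_2L_2=1/2$ and $r_1L_1\ge1$. Then $\chi_i(\theta)=(1-r_iL_i)\cos\theta$, so $\Gamma=0$, while the product $(r_1L_1-1)/2$ of the Lipschitz constants of the two stages is unbounded. By continuity, $\Gamma<1$ persists when the $\mu_i$ are lowered slightly.
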